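# Where the Phase Portrait of a Linear DAE Determines Its Kronecker Column Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Respondek proved that two linear differential-algebraic equations (DAEs) $E\dot x=Hx$ are internally equivalent exactly when a linear isomorphism maps the trajectories of one onto those of the other. We determine what remains of the Kronecker column indices when the map is only a homeomorphism between open sets of consistent points and may change the speed of trajectories. The DAEs are assumed to have a free variable and a consistent point outside $\ker H$. For every $k\ge1$, the DAEs with column indices $(k,k)$ and $(k+1,k-1)$ and no Jordan part have analytically isomorphic phase portraits once a hyperplane is removed from each. We then prove matching restrictions. Two DAEs have isomorphic pieces of phase portrait if and only if their spaces of consistent points have the same dimension and their reduced indices agree; these are the column indices with at most one entry lowered by one. The germ of the phase portrait at a point determines the column indices if and only if the point lies in a subspace given by the Wong sequences. In the absence of Jordan parts, an isomorphism that changes the indices must omit a hyperplane on one side, and a set of positive codimension-one Hausdorff measure on both sides. No differentiability is assumed: the proofs show that the induced maps are quasisymmetric for Carnot metrics.

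## 1. Introduction

Let $E,H\in\mathbb R^{l\times n}$ and let
$$\Delta:\quad E\dot x=Hx \tag{1.1}$$
be the associated linear DAE. Its solutions fill a subspace $\mathscr M^*\subseteq\mathbb R^n$, whose points are called consistent. Chen and Respondek [3] attach to $\Delta$ a class of control systems, its explicitation, and call two DAEs internally equivalent if their reduced restrictions to the consistent points are strictly equivalent. Their Theorem 6.10 says that this happens if and only if a linear isomorphism $S:\mathscr M^*\to\tilde{\mathscr M}^*$ carries trajectories onto trajectories. In particular, such an $S$ preserves the Kronecker column indices, which are the controllability indices of the explicitation of the restricted DAE.

In that theorem $S$ is linear, globally defined and time-preserving. Linearity alone is known to be inessential. Willems [17] showed that time-preserving homeomorphisms preserve the controllability indices of linear control systems; see also [8], and [1] for local conjugacy of nonlinear systems to linear ones. For linear ODEs, the topological classification is known both with and without a change of time [6, 7, 2]. For control systems, changes of time have been studied for smooth transformations under the name of orbital feedback equivalence [14, 13, 9].

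We drop all three requirements on $S$. Throughout, the DAEs have a free variable and $H$ does not vanish on $\mathscr M^*$.

Our first aim is to show that the column indices are then lost, even for controllable DAEs and on dense open sets (Theorem 3.2). The second is to show that the loss is confined to a single unit in a single index, however irregular the homeomorphism is (Theorem 4.1). The third is to locate the missing unit. It is carried by a subspace $\Sigma$, computed from the Wong sequences, and no homeomorphism that changes the indices can be defined near any point of $\Sigma$ (Theorem 5.1). For controllable DAEs this gives a lower bound on the set that must be removed, and our example attains it in dimension (Corollary 5.3).

Several ingredients are classical. The example is an elementary hodograph transformation of the kind used in orbital linearization. For *smooth* maps, the invariance of the type of a partial jet space is a computation with derived flags [15]. Jet spaces were treated as Carnot groups in [16]. We use Pansu's differentiability theorem [12], and Xie's method [18] for obtaining invariant foliations from it. Lemma 6.1 is a version, with change of time, of [1, Proposition 3.6]. Recovering metric information from a class of directed curves is familiar in Lorentzian geometry [10], and the orientation obstruction in Section 6.4 is modeled on the Martinet singularity [11]. The main new steps are the proof that trajectory-preserving homeomorphisms induce quasisymmetric maps, and the proof that every point of $\Sigma$ is singular in the topological sense.

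Section 2 fixes the notation and the equivalence relation. Sections 3, 4 and 5 present the example, the classification and the lower bounds. The longer proofs are collected in Section 6, and Section 7 concludes. The Appendix states the results that we quote on Carnot groups and local degree.

## 2. Preliminaries

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbb N$ | the nonnegative integers |
| $A^{-1}\mathscr B$ | the preimage of $\mathscr B$ under $A$ |
| $(1^r,0^{r'})$ | the list of $r$ ones and $r'$ zeros |
| $\mathcal H^d$ | $d$-dimensional Hausdorff measure |
| $\tilde\Delta,\tilde N,\dots$ | a second DAE and its data |

Lists of indices are compared up to order. A *trajectory* of $\Delta$ is a $\mathcal C^1$ solution on a nondegenerate compact interval. The Wong sequences are
$$\mathscr V_0=\mathbb R^n,\quad \mathscr V_{j+1}=H^{-1}E\mathscr V_j,\qquad \mathscr W_0=\{0\},\quad \mathscr W_{j+1}=E^{-1}H\mathscr W_j.$$
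The limit of $\mathscr V_j$ is $\mathscr M^*$ [3, Proposition 6.7]. By the Kronecker canonical form [4], there are linear coordinates $(w,y)$ on $\mathscr M^*$ in which $\Delta$ reads
$$\dot w=Jw,\quad w\in\mathbb R^\rho,\qquad \dot y_i^j=y_i^{j+1},\quad 0\le j<\varepsilon_i,\ 1\le i\le m. \tag{2.1}$$
The upper indices are labels, and the variables $y_i^{\varepsilon_i}$ are free. Here $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$ is the list of column indices, $J$ is the Jordan part, and
$$N:=\dim\mathscr M^*=\rho+\sum_i(\varepsilon_i+1).$$
Two DAEs are internally equivalent exactly when they have the same $\varepsilon$ and similar matrices $J$. We call $\Delta$ *controllable* if $\rho=0$.

From now on, every DAE satisfies

**(A)** $m\ge1$ and $H\mathscr M^*\neq\{0\}$.

The second condition means that $J\ne0$ or some $\varepsilon_i\ge1$. We put $k=\max_i\varepsilon_i$ and number the chains so that $\varepsilon_i=k$ exactly for $i\le r$.

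**Definition 2.1 (orbital isomorphism).** Let $U\subseteq\mathscr M^*$ and $\tilde U\subseteq\tilde{\mathscr M}^*$ be nonempty and open. A homeomorphism $S:U\to\tilde U$ is an *orbital isomorphism* if both $S$ and $S^{-1}$ send every trajectory in their domain to a curve that becomes a trajectory after an increasing homeomorphic change of parameter.

The change of parameter may depend on the trajectory. Restrictions to open sets, compositions and inverses of orbital isomorphisms are orbital isomorphisms.

**Definition 2.2 (reduced indices and singular subspace).** The *reduced indices* of $\Delta$ are
$$\kappa(\Delta)=\begin{cases}(\varepsilon_1,\varepsilon_2,\dots,\varepsilon_m)&\text{if }J\ne0,\\ (\varepsilon_1-1,\varepsilon_2,\dots,\varepsilon_m)&\text{if }J=0,\end{cases}$$
where $J=0$ includes the case $\rho=0$. The *singular subspace* $\Sigma$ is the largest of the subspaces $H^{-1}E(\mathscr W_j\cap\mathscr M^*)$, $j\ge1$, that is different from $\mathscr M^*$.

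In the coordinates (2.1), the $j$-th of these subspaces is given by $Jw=0$ and $y_i^h=0$ for $1\le h\le\varepsilon_i-j+1$. Hence
$$\Sigma=\{Jw=0\}\ \text{ if }J\neq0,\qquad \Sigma=\{y_1^1=\dots=y_r^1=0\}\ \text{ if }J=0. \tag{2.2}$$
The subspace $\Sigma$ contains the equilibria but is usually much larger. For a single chain and $\rho=0$, it is a hyperplane, while the equilibria form a line.

**Remark 2.3.** The list $\varepsilon$ is recovered from $\kappa=\kappa(\Delta)$ in one of three ways.

1. If $J\ne0$, then $\varepsilon=\kappa$.
2. If $J=0$ and $r=1$, raise a largest entry of $\kappa$ by one.
3. If $J=0$ and $r\ge2$, raise by one an entry equal to $\max\kappa-1$.

## 3. Inequivalent DAEs with isomorphic phase portraits

For $\kappa\in\mathbb N^m$, let $\mathcal J^\kappa$ be the space with coordinates $s$ and $Y_i^j$, where $0\le j\le\kappa_i$. We call the $Y_i^{\kappa_i}$ the *top coordinates*.

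A *jet curve* is a curve that, after an increasing change of parameter, has the form $s\mapsto(s,Y(s))$, where $Y_i^j$ is the $j$-th derivative of a $\mathcal C^{\kappa_i}$ function $Y_i^0$. It is a *trajectory* of $\mathcal J^\kappa$ if $Y$ is $\mathcal C^1$, and it is *polynomial* if its top coordinates are constant. Trajectories of $\mathcal J^\kappa\times\mathbb R^e$ are those of $\mathcal J^\kappa$ with a constant second component. Definition 2.1 applies to these models without change.

Shifting $s$, and adding to each $Y_i$ the jet of a polynomial of degree at most $\kappa_i$, gives a transitive group of analytic orbital automorphisms of $\mathcal J^\kappa$. We call them *translations*.

**Proposition 3.1 (charts).** *Let $\kappa=\kappa(\Delta)$ and $e=N-1-\sum_i(\kappa_i+1)$.*

*(i) Suppose $J=0$, let $\sigma=\pm1$, and put $\partial=|y_1^1|^{-1}\sum_i\sum_{j<\varepsilon_i}y_i^{j+1}\,\partial/\partial y_i^j$. The functions*
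$$s=\sigma y_1^0,\qquad Y_1^j=\partial^j\log|y_1^1|,\qquad Y_i^j=\partial^jy_i^0\quad(i\ge2), \tag{3.1}$$
*together with $w$, define an analytic diffeomorphism $\chi_\sigma$ of the half-space $\{\sigma y_1^1>0\}$ onto $\mathcal J^\kappa\times\mathbb R^e$, and $\chi_\sigma$ is an orbital isomorphism.*

*(ii) For any $J$, every point of $\mathscr M^*\setminus\Sigma$ has a neighborhood that is analytically orbitally isomorphic to a neighborhood of the origin in $\mathcal J^\kappa\times\mathbb R^e$, with the point going to the origin.*

See Section 6.1 for the proof.

**Theorem 3.2.** *Let $k\ge1$, and let $\mu$ be a possibly empty list of integers between $0$ and $k$. Let $\Delta$ and $\tilde\Delta$ be controllable DAEs with column indices*
$$(k,k,\mu)\qquad\text{and}\qquad(k+1,k-1,\mu). \tag{3.2}$$
*They are not internally equivalent, but there is an analytic orbital isomorphism from $\{y_1^1\ne0\}$ onto $\{\tilde y_1^1\ne0\}$.*

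*Proof.* The lists differ, so the DAEs are not internally equivalent. The charts $\chi_\sigma$ and $\tilde\chi_\sigma$ map half-spaces onto $\mathcal J^{(k-1,k,\mu)}$ and $\mathcal J^{(k,k-1,\mu)}$. Let $T$ exchange the first two chains, and set $S=\tilde\chi_\sigma^{-1}\circ T\circ\chi_\sigma$ on $\{\sigma y_1^1>0\}$. A trajectory that avoids the hyperplane stays in one half-space, so $S$ is an orbital isomorphism. ∎

**Example 3.3.** Take $k=2$ and $\mu$ empty. Write $(b,\dot b,\ddot b)$ and $(a,\dot a,\ddot a)$ for the two chains of $\Delta$. On $\{\dot b>0\}$, the map is
$$\tilde y_1=\Big(b,\ \ \mathrm e^{a},\ \ \frac{\mathrm e^{2a}\dot a}{\dot b},\ \ \frac{\mathrm e^{3a}\big((2\dot a^2+\ddot a)\dot b-\dot a\ddot b\big)}{\dot b^3}\Big),\qquad \tilde y_2=\Big(\log\dot b,\ \ \frac{\mathrm e^a\ddot b}{\dot b^2}\Big),$$
and the new time is given by $d\tilde t=\dot b\,\mathrm e^{-a}dt$. States go to states, the inputs $\ddot a,\ddot b$ enter affinely, and the time factor depends only on the state. So this is an orbital feedback transformation between half-spaces that changes the controllability indices from $(2,2)$ to $(3,1)$.

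## 4. Orbital classification and the reduced indices

The next result says that arbitrary homeomorphisms produce no coincidences beyond those given by the charts.

**Theorem 4.1.** *For DAEs $\Delta$ and $\tilde\Delta$ satisfying (A), the following are equivalent.*

*(i) There is an orbital isomorphism between some nonempty open subsets of $\mathscr M^*$ and $\tilde{\mathscr M}^*$.*

*(ii) $N=\tilde N$ and $\kappa(\Delta)=\kappa(\tilde\Delta)$.*

*(iii) For all $x^0\in\mathscr M^*\setminus\Sigma$ and $\tilde x^0\in\tilde{\mathscr M}^*\setminus\tilde\Sigma$, some analytic orbital isomorphism between neighborhoods of these points maps $x^0$ to $\tilde x^0$.*

By Remark 2.3, a piece of phase portrait is therefore compatible with at most three lists of column indices. Theorem 4.1 is proved in Section 6.3 from part (i) of the following proposition. Part (ii) is needed in Section 5.

**Proposition 4.2 (rigidity of the models).** *Let $F$ be an orbital isomorphism between open subsets of $\mathcal J^\kappa$ and $\mathcal J^{\tilde\kappa}$.*

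*(i) The lists $\kappa$ and $\tilde\kappa$ agree up to order.*

*(ii) Order them alike. Suppose that their largest entry $\bar k$ is positive and occurs $\bar r$ times. Let $\varpi:\mathcal J^\kappa\to\mathcal J^{(1^{\bar r})}$ retain $s$ and the coordinates $Y_i^0,Y_i^1$ with $\kappa_i=\bar k$. Then, near every point,*
$$\varpi\circ F=\Psi\circ\varpi$$
*for an orientation-preserving local homeomorphism $\Psi$ of $\mathcal J^{(1^{\bar r})}$.*

See Section 6.2 for the proof.

## 5. The singular subspace and lower bounds

The charts (3.1) break down on $\Sigma$. We now show that no other choice of homeomorphism avoids this.

**Theorem 5.1.** *Let $\Delta$ and $\tilde\Delta$ satisfy (A), and let $S:U\to\tilde U$ be an orbital isomorphism. Then*
$$S(U\cap\Sigma)=\tilde U\cap\tilde\Sigma.$$
*If this set is nonempty, then $\Delta$ and $\tilde\Delta$ have the same column indices.*

Say that *the germ at $x^0$ determines the column indices* if $\varepsilon=\tilde\varepsilon$ whenever $\tilde\Delta$ satisfies (A) and a neighborhood of $x^0$ is orbitally isomorphic to an open subset of $\tilde{\mathscr M}^*$.

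**Corollary 5.2.** *Let $\Delta$ satisfy (A). The germ at $x^0\in\mathscr M^*$ determines the column indices if and only if $x^0\in\Sigma$.*

**Corollary 5.3 (optimality of the example).** *Let $\Delta$ and $\tilde\Delta$ be controllable, satisfy (A), and not be internally equivalent. Let $S:U\to\tilde U$ be an orbital isomorphism. After exchanging the two DAEs if necessary:*

*(i) their column indices are a pair (3.2);*

*(ii) $\tilde U$ is disjoint from the hyperplane $\{\tilde y_1^1=0\}$;*

*(iii) both $\mathscr M^*\setminus U$ and $\tilde{\mathscr M}^*\setminus\tilde U$ have positive $\mathcal H^{N-1}$-measure.*

Thus Theorem 3.2 lists all controllable counterexamples. Its range is the largest possible, and its two exceptional sets have the least possible Hausdorff dimension. The proofs are in Sections 6.4 and 6.5.

## 6. Proofs of the results

### 6.1. Proof of Proposition 3.1

(i) Here $k\ge1$ and $e=\rho$. By induction on $j\ge1$,
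$$Y_1^j=\frac{y_1^{j+1}}{y_1^1|y_1^1|^{j}}+f_1^j(y_1^1,\dots,y_1^j),\qquad Y_i^j=\frac{y_i^j}{|y_1^1|^{j}}+f_i^j(y_i^0,\dots,y_i^{j-1},y_1^1,\dots,y_1^j),$$
with $f_i^j$ analytic on the half-space. Since $\kappa_1=k-1$ and $\varepsilon_i\le k$, only existing coordinates occur, and $\partial$ is never applied to a function of a free variable. The system is triangular, so $\chi_\sigma$ is an analytic diffeomorphism onto the model.

Along a trajectory we have $\dot s=|y_1^1|>0$ and $dY_i^j/ds=Y_i^{j+1}$ for $j<\kappa_i$. Hence trajectories go to trajectories.

Conversely, take a trajectory of the model, so that $Y_i^0\in\mathcal C^{\kappa_i+1}$, and solve $\dot s=\exp Y_1^0(s)$. Then $s(t)$ is of class $\mathcal C^{k+1}$. The functions $y_1^0=\sigma s(t)$ and $y_i^0=Y_i^0(s(t))$, $i\ge2$, together with their derivatives, form a trajectory of $\Delta$ whose image is the given curve.

(ii) If $J=0$, renumber the longest chains so that $y_1^1\ne0$ at the point, and use (i). If $J\ne0$, then $Jw\ne0$ at the point. The flow-box theorem replaces $w$ by analytic coordinates $(s,c)$ with $\dot s=1$ and $\dot c=0$, and we take $Y=y$. In both cases a translation moves the image to the origin. ∎

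### 6.2. Proof of Proposition 4.2

Translations descend under $\varpi$ to orientation-preserving diffeomorphisms. We may therefore work with germs that map $0$ to $0$.

For a list $\lambda$, let $\lambda^-$ be obtained by deleting the zeros and lowering the other entries by one. Let $\pi:\mathcal J^\lambda\to\mathcal J^{\lambda^-}$ forget the top coordinates, with $\mathcal J^{\emptyset}=\mathbb R$.

A homeomorphism germ $F$ *descends* along linear projections $\pi,\tilde\pi$ if $\tilde\pi\circ F=\phi\circ\pi$ for a homeomorphism germ $\phi$. Working on convex neighborhoods, we see that this holds as soon as $F$ and $F^{-1}$ map segments of fibers near $0$ into fibers.

Call $F$ *admissible* if $F$ and $F^{-1}$ send polynomial curves near $0$ to jet curves. Orbital isomorphisms are admissible. If an admissible germ descends along $\pi$, then $\phi$ is admissible as well. Indeed, a polynomial curve of $\mathcal J^{\lambda^-}$ lifts to a polynomial curve of $\mathcal J^\lambda$ with zero top coordinates, and jet curves project to jet curves.

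**Lemma 6.1.** *An orbital isomorphism germ $F:(\mathcal J^\kappa,0)\to(\mathcal J^{\tilde\kappa},0)$ descends along $\pi$.*

*Proof.* Let $[p,q]$ be a segment of a fiber near $0$. For small $\tau>0$, take the trajectory that starts at $p$ and whose top coordinates pass affinely from those of $p$ to those of $q$ while $s$ increases by $\tau$. As $\tau\to0$, these trajectories, parametrized on $[0,1]$, converge uniformly to the segment.

The function $\tilde s\circ F$ increases along each of them, so $\tilde s(Fp)\le\tilde s(Fq)$. Exchanging $p$ and $q$ gives equality. Consequently, the increase of $\tilde s$ along the image trajectories tends to zero. These images stay in a compact set and satisfy $d\tilde Y_i^j/d\tilde s=\tilde Y_i^{j+1}$ for $j<\tilde\kappa_i$. So the changes of all their non-top coordinates tend to zero, and $\tilde\pi Fp=\tilde\pi Fq$. The same argument applies to $F^{-1}$. ∎

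**The group structure.** Write points of $G=\mathcal J^\lambda$ as $(s,z)$, with $z\in Z$. Let $A$ be the shift $(Az)_i^j=z_i^{j+1}$, with zero in the top positions, and let $B$ be the inclusion of the top coordinates. Define
$$(s,z)(s',z')=(s+s',\ \mathrm e^{s'A}z+z'),\qquad \delta_t(s,z)=\big(ts,\ (t^{\lambda_i+1-j}z_i^j)\big).$$
The left-invariant vector fields are spanned by $D=\partial_s+Az\cdot\partial_z$ and the constant fields $\zeta\in Z$. The latter commute, and $[D,\zeta]=-A\zeta$. Thus $G$ is a Carnot group with dilations $\delta_t$ and layers
$$V_1=\mathbb RD\oplus\operatorname{Im}B,\qquad V_j=A^{j-1}\operatorname{Im}B\quad(j\ge2).$$
For $\lambda=\kappa^-$ we have
$$\dim V_1=1+\#\{i:\kappa_i\ge1\},\qquad\dim V_j=\#\{i:\kappa_i\ge j\}\quad(j\ge2). \tag{6.1}$$
Let $d$ be the Carnot metric for the norm $\max(|\alpha|,\|u\|_\infty)$ of $\alpha D+Bu\in V_1$. Put $\gamma(t)=(t,0)$.

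For $0<a\le1$, write $g\prec_ah$ if $h$ can be reached from $g$, in nonnegative time, by
$$\dot s=1,\qquad\dot z=Az+Bu,\qquad u\text{ measurable},\quad\|u(t)\|_\infty\le a. \tag{6.2}$$
This relation is transitive and invariant under left translations and dilations. The set of points $h$ with $0\prec_ah$ and $s(h)=1$ is $\{1\}\times aC$. Here $C$ is compact and convex, and it is a neighborhood of $0$ because $(A,B)$ is controllable. We obtain three properties.

* **(K1)** If $g\prec_1h$, then $d(g,h)=s(h)-s(g)$.
* **(K2)** The relation $\prec_a$ is closed. We have $0\prec_ah$ for all $a$ exactly when $h=\gamma(t)$ with $t\ge0$.
* **(K3)** There is $c(a)\in(0,1)$ with the following property. If $g\prec_{a/2}h$, then $g\prec_ah'$ whenever $d(h,h')\le c(a)d(g,h)$, and $g'\prec_ah$ whenever $d(g,g')\le c(a)d(g,h)$.

For (K1), the curve (6.2) has unit speed and $s$ is 1-Lipschitz. For (K3), normalize to $g=0$ and $s(h)=1$, and use that the compact set $\frac a2C$ lies in the interior of $aC$.

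**Lemma 6.2.** *Let $F:(\mathcal J^\kappa,0)\to(\mathcal J^{\tilde\kappa},0)$ be admissible and descend along $\pi$ to $\phi:(G,0)\to(\tilde G,0)$. If $\dim G\ge2$, then $\phi$ is quasisymmetric near $0$.*

*Proof.* All points are taken close to $0$ and all scales are small. The neighborhood is shrunk finitely many times.

*Step 1: for every $b\in(0,1]$ there is $a\in(0,1]$ such that, near $0$,*
$$g\prec_ah\ \Longrightarrow\ \phi g\prec_b\phi h. \tag{6.3}$$
By continuity of $F$, choose $a$ and a neighborhood of $0$ in $G$ with the following property: points above this neighborhood whose top coordinates are bounded by $a$ go to points whose top coordinates are bounded by $b$.

A solution of (6.2) with constant control $u$ lifts to a polynomial curve of $\mathcal J^\kappa$. Its top coordinates are $u$ on the chains with $\kappa_i\ge1$ and $0$ on the others. The image under $F$ is a jet curve with top coordinates bounded by $b$. After reparametrization, its projection is therefore a solution of (6.2) in $\tilde G$ with bound $b$.

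By (K1), a solution joining two points close to $0$ stays close to $0$. So transitivity gives (6.3) for piecewise constant controls. These are $L^1$-dense, and $\prec_b$ is closed, which gives (6.3) in general. The same statement holds for $\phi^{-1}$.

*Step 2: choice of constants.* Fix $a$ such that
$$g\prec_ah\ \Longrightarrow\ \phi g\prec_1\phi h. \tag{6.4}$$
By (K3), every $h_0$ close to $\gamma(1/2)$ satisfies $0\prec_ah_0\prec_a\gamma(1)$. Since $\dim G\ge2$, we can fix such an $h_0$ outside $\gamma(\mathbb R)$. By (K2), there is $a'\in(0,1]$ for which
$$\gamma(-1)\not\prec_{a'}h_0\qquad\text{and}\qquad h_0\not\prec_{a'}\gamma(2). \tag{6.5}$$
Write $g_t=g\gamma(t)$. Step 1, applied first to $\phi^{-1}$ and then to $\phi$, gives $b$ such that, near $0$,
$$\phi g\prec_b\phi h\ \Longrightarrow\ g\prec_{a'}h,\qquad\qquad \phi g\prec_{b/2}\phi g_t\quad(t\ge0). \tag{6.6}$$
Let $c$ be the constant $c(b)$ of $\tilde G$. For $t>0$ put
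$$\ell(g,t)=d(\phi g,\phi g_t)=\tilde s(\phi g_t)-\tilde s(\phi g).$$
This is positive and increasing in $t$. Abbreviate $\ell_+=\ell(g,t)$ and $\ell_-=\ell(g_{-t},t)$.

*Step 3: adjacent segments have comparable images.* Take $h=g\,\delta_th_0$. Then $g\prec_ah\prec_ag_t$, so (6.4) and (K1) give $d(\phi g,\phi h)\le\ell_+$. Suppose that $\ell_+\le c\ell_-$. Then (K3) and (6.6) give $\phi g_{-t}\prec_b\phi h$, hence $g_{-t}\prec_{a'}h$. This contradicts the first part of (6.5).

Now take $h=g_{-t}\,\delta_th_0$. In the same way, $d(\phi h,\phi g)\le\ell_-$. If $\ell_-\le c\ell_+$, then $\phi h\prec_b\phi g_t$, hence $h\prec_{a'}g_t$. This contradicts the second part of (6.5).

Thus $c\ell_-\le\ell_+\le\ell_-/c$. Applying this at the point $g_t$, we obtain
$$(1+c)\,\ell(g,t)\le\ell(g,2t)\le(1+1/c)\,\ell(g,t). \tag{6.7}$$

*Step 4: comparison with distances.* Let $\tau=d(g,h)>0$. For $t=\tau/c(a)$, property (K3) in $G$ gives $g_{-t}\prec_ah\prec_ag_t$. By (6.4) and (K1), $d(\phi g_{-t},\phi h)\le\ell_-+\ell_+$. Hence
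$$d(\phi g,\phi h)\le2\ell_-+\ell_+\le(1+2/c)\,\ell\big(g,\tau/c(a)\big).$$

Next take $t=\tau/4$, and suppose that $d(\phi g,\phi h)\le c\min(\ell_-,\ell_+)$. Then (K3) and (6.6) give $g_{-t}\prec_{a'}h\prec_{a'}g_t$. By (K1), $d(g_{-t},h)\le2t$, so $d(g,h)\le3t<\tau$, a contradiction. Hence
$$d(\phi g,\phi h)\ge c^2\,\ell(g,\tau/4).$$

By (6.7), these two bounds show that $d(\phi g,\phi h)$ is comparable to $\ell(g,d(g,h))$, with uniform constants. Using (6.7) again, $\phi$ is $\eta$-quasisymmetric for
$$\eta(x)=C'\max(x^\alpha,x^\beta),\qquad\alpha=\log_2(1+c),\quad\beta=\log_2(1+1/c),$$
with some constant $C'$. ∎

**Lemma 6.3.** *Let $\phi$ be a quasisymmetric homeomorphism germ of $(\mathcal J^\lambda,0)$, and let $W\subseteq\operatorname{Im}B$ be a subspace preserved by every graded automorphism. Then $\phi$ descends along the linear projection with kernel $W$. This applies to*

*(a) $W=\operatorname{Im}B$, if $\operatorname{rank}A=\sum_i\lambda_i\ge2$;*

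*(b) $W=\operatorname{Im}B\cap\ker A$, if $A\ne0$.*

*Proof.* We follow the method of [18]. Fix $\zeta\in W$. By Theorem A of the Appendix and Fubini's theorem, on almost every line parallel to $\zeta$ the map $\phi$ is absolutely continuous and Pansu differentiable almost everywhere. At such a point, its derivative along the line is $L\zeta\in W$, where $L$ is the Pansu differential. Hence $\phi$ is constant modulo $W$ along almost every such line, and by continuity along every one. The same holds for $\phi^{-1}$, so $\phi$ descends.

For (a), the map $\operatorname{ad}(\alpha D+\zeta)$, $\zeta\in Z$, has rank at most one if $\alpha=0$, and rank at least $\operatorname{rank}A\ge2$ otherwise. So automorphisms preserve $Z$, and graded ones preserve $Z\cap V_1=\operatorname{Im}B$. In case (b), $W$ is the intersection of $V_1$ with the center. ∎

**Proof of Proposition 4.2(i).** By Lemma 6.1, $F$ descends to $F_1:(\mathcal J^{\kappa^-},0)\to(\mathcal J^{\tilde\kappa^-},0)$. By invariance of domain, the total spaces have equal dimensions, and so do the bases. Hence the two lists have the same length.

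If the bases have dimension one, both lists consist of zeros. Otherwise, Lemma 6.2 and Theorem A show that the two Carnot groups are isomorphic as graded groups. By (6.1), the lists have the same number of entries $\ge j$ for every $j\ge1$. They therefore agree. ∎

**Proof of Proposition 4.2(ii).** It suffices to construct $\Psi$ near $0$ and to show that its local degree is $+1$ at one point close to $0$.

*Case $\bar k\ge2$.* The germ $F_1$ is admissible and quasisymmetric. As long as the current list has an entry $\ge2$, Lemma 6.3(a) lets the germ descend along $\pi$, and the new germ is admissible and quasisymmetric by Lemma 6.2. We arrive at a quasisymmetric germ $F_{\bar k-1}$ of
$$\mathcal J^{(1^{\bar r},0^{r'})}=\mathcal J^{(1^{\bar r})}\times\mathbb R^{r'}$$
for some $r'\ge0$. By Lemma 6.3(b), it descends to a germ $\Psi$ of the first factor. The composite of all these projections is $\varpi$.

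Choose a point near $0$ at which $F_{\bar k-1}$ has an invertible Pansu differential. The last projection is a graded homomorphism. So the rescalings of $\Psi$ at the projected point converge locally uniformly to the induced graded automorphism $L$ of $\mathcal J^{(1^{\bar r})}$. Left translations and dilations preserve orientation, so the local degree of $\Psi$ is $\operatorname{sign}\det L$.

If $\bar r=1$, the group is the Heisenberg group, and $\det L=(\det L|_{V_1})^2>0$.

If $\bar r\ge2$, then $L$ preserves $\operatorname{Im}B$, as in Lemma 6.3(a). Let $M$ be its matrix there, and write $LD\in\alpha D+\operatorname{Im}B$ with $\alpha\ne0$. We have $\alpha>0$, because $\tilde s\circ\Psi$ increases along polynomial curves. On $V_2$, the matrix of $L$ is $\alpha M$. Thus $\det L=\alpha^{\bar r+1}(\det M)^2>0$.

*Case $\bar k=1$.* Write points of $\mathcal J^\kappa$ as $(g,u,v)$. Here $g\in\mathbb R^{1+\bar r}$, the vector $u$ lists the top coordinates of the chains with $\kappa_i=1$, and $v$ lists the coordinates of the remaining chains.

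The $u$-component of $F(g,u,v)$ is the slope, at $F_1(g)$, of the image under $F_1$ of the line through $g$ with direction $(1,u)$. So it is a function $P(g,u)$, independent of $v$. The same holds for $F^{-1}$. Hence $F$ descends to
$$\Psi(g,u)=(F_1(g),P(g,u)).$$

By Lemma 6.2 and Theorem A, $F_1$ has an invertible derivative $L$ at some $g^0$ near $0$. For $u$ near $0$ we then have
$$L(1,u)=\theta(u)\,\big(1,P(g^0,u)\big),\qquad\theta(u)>0.$$
So $P(g^0,\cdot)$ is a projective map with Jacobian $\det L/\theta^{\bar r+1}$. The homotopy
$$(g,u)\mapsto\big(F_1(g),\,P(g^0+t(g-g^0),u)\big),\qquad0\le t\le1,$$
joins $F_1\times P(g^0,\cdot)$ to $\Psi$. Throughout, $(g^0,0)$ is the only preimage of $\Psi(g^0,0)$. The local degree of $\Psi$ is therefore $(\operatorname{sign}\det L)^2=1$. ∎

### 6.3. Proof of Theorem 4.1

For $p=(w,y)\in\mathscr M^*$ put
$$o(p)=\begin{cases}\sum_i(\varepsilon_i+1)&\text{if }Jw=0,\\ 1+\sum_i(\varepsilon_i+1)&\text{if }Jw\ne0.\end{cases}$$
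The *plaque* at $p$ is the germ of $\{w\}\times\{\text{all }y\}$ in the first case. In the second case it is the germ of $(\text{local orbit of }w)\times\{\text{all }y\}$. It has dimension $o(p)$. For $p\notin\Sigma$, the charts of Proposition 3.1 identify it with a germ of $\mathcal J^{\kappa(\Delta)}$.

**Lemma 6.4.** *An orbital isomorphism $S$ satisfies $\tilde o(Sp)=o(p)$ and restricts to an orbital isomorphism between the plaques at $p$ and $Sp$.*

*Proof.* For an open set $V\ni p$, let $\mathcal O_V(p)$ consist of the points joined to $p$ by finitely many trajectories in $V$, each run forwards or backwards. Take for $V$ a product of balls, in the coordinates $(w,y)$ if $Jw=0$, and in flow-box coordinates otherwise.

Trajectories do not leave the plaque. Conversely, consider the vector fields obtained from (2.1) by prescribing constant derivatives of the free variables. Their differences and brackets give every $\partial/\partial y_i^j$, so they are bracket generating on the plaque. By Chow's theorem, $\mathcal O_V(p)$ is the part of the plaque in $V$.

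Choose such neighborhoods with $S(V)\subseteq\tilde V$. Then $S$ maps $\mathcal O_V(p)$ continuously and injectively into $\mathcal O_{\tilde V}(Sp)$, so $o(p)\le\tilde o(Sp)$. By symmetry, equality holds. Invariance of domain shows that the restriction is a homeomorphism onto an open subset of the plaque, and it inherits the property of Definition 2.1. ∎

Assume (i). Invariance of domain gives $N=\tilde N$. The sets $U\cap\Sigma$ and $S^{-1}(\tilde U\cap\tilde\Sigma)$ are closed and nowhere dense in $U$, so we may pick $p$ outside both. Lemma 6.4 and Proposition 3.1 give an orbital isomorphism between open subsets of $\mathcal J^{\kappa(\Delta)}$ and $\mathcal J^{\kappa(\tilde\Delta)}$. Proposition 4.2(i) now gives (ii).

Under (ii), the two DAEs have the same model, so Proposition 3.1(ii) gives (iii). Finally, (iii) implies (i) because $\Sigma$ and $\tilde\Sigma$ are proper subspaces. ∎

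### 6.4. Proof of Theorem 5.1

By Theorem 4.1, both DAEs have the same reduced indices $\kappa$. Let $p\in U\cap\Sigma$.

*Step 1: the case $J\ne0$.* The function $o$ fails to be locally constant at a point exactly when $J\ne0$ and the point lies in $\Sigma$. By Lemma 6.4, this property is preserved by $S$. So if $J\neq0$, then $\tilde J\ne0$ and $Sp\in\tilde\Sigma$. In this case $\varepsilon=\kappa=\tilde\varepsilon$.

In Steps 2–4 let $J=0$, and suppose for a contradiction that $Sp\notin\tilde\Sigma$. Restrict to the plaques and compose with a chart. We may then assume that $\rho=0$, that $U$ is a convex neighborhood of $p$, and that $S$ is an orbital isomorphism from $U$ onto an open subset of $\mathcal J^\kappa$.

*Step 2: the case $k=1$.* By (2.2), $p$ is an equilibrium. Its constant trajectory would be mapped to a constant trajectory of $\mathcal J^\kappa$, and there is none.

For $k\ge2$, put $f=\varpi\circ S$. Apply Proposition 4.2(ii) to $S\circ\chi_\sigma^{-1}$. Near every point of $U\cap\{\sigma y_1^1>0\}$ we obtain
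$$f=\Psi\circ\varpi\circ\chi_\sigma \tag{6.8}$$
with an orientation-preserving local homeomorphism $\Psi$. In particular, $f$ is constant on connected subsets of the fibers of $\varpi\circ\chi_\sigma$ in $U$.

*Step 3: the case $k\ge2$ and $r\ge2$.* Here $\bar k=k$ and $\bar r=r-1$. By (3.1),
$$\varpi\circ\chi_+=\Big(y_1^0;\ \big(y_i^0,\ y_i^1/y_1^1\big)_{2\le i\le r}\Big).$$
Let $Q$ be the set of $q\in U$ with $y_1^1(q)>0$ and $y_i^0(q)=y_i^0(p)$ for $i\le r$. It is a nonempty open subset of an affine space of dimension $N-r$.

We have $y_i^1(p)=0$ for $i\le r$. So, for $q\in Q$, the half-open segment $(p,q]$ lies in one fiber of $\varpi\circ\chi_+$. By continuity, $f(q)=f(p)$.

Thus $S$ maps $Q$ continuously and injectively into a single fiber of $\varpi$. That fiber has dimension $N-(2r-1)<N-r$, which contradicts invariance of domain.

*Step 4: the case $k\ge2$ and $r=1$.* Let $I=\{i:\varepsilon_i=k-1\}$. Then $\bar k=k-1$ and $\bar r=1+|I|$. Consider the linear projection
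$$\Pi(y)=\big(y_1^0,\,y_1^1,\,y_1^2;\ (y_i^0,y_i^1)_{i\in I}\big)\in\mathbb R^{2\bar r+1}.$$
By (3.1), $\varpi\circ\chi_\sigma=\bar\chi_\sigma\circ\Pi$, where
$$\bar\chi_\sigma=\Big(\sigma y_1^0,\ \ \log|y_1^1|,\ \ \frac{y_1^2}{y_1^1|y_1^1|};\ \ \Big(y_i^0,\ \frac{y_i^1}{|y_1^1|}\Big)_{i\in I}\Big).$$
The Jacobian matrix of $\bar\chi_\sigma$ is triangular. Its first three diagonal entries have sign $\sigma$ and the others are positive. So $\bar\chi_\sigma$ has local degree $\sigma$.

The fibers of $\Pi$ in $U$ are convex. By (6.8), $f$ is constant on those with $y_1^1\ne0$, and by continuity on all of them. Hence $f=\bar f\circ\Pi$ with $\bar f$ continuous on $\Pi(U)$.

We claim that $\bar f$ is injective near $\Pi(p)$. The fibers of $\Pi$ and $\varpi$ have the same dimension. By invariance of domain, $S$ maps each $\Pi$-fiber in $U$ onto a relatively open subset of a $\varpi$-fiber. Let $\Omega\subseteq S(U)$ be a convex open neighborhood of $Sp$. Each $\varpi$-fiber in $\Omega$ is connected and is partitioned by these relatively open sets, so it meets only one of them. Hence $\bar f$ is injective on the open set $\Pi(S^{-1}\Omega)$, as claimed.

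It follows that $\bar f$ has constant local degree on a small ball centered at $\Pi(p)$. But (6.8) shows that this degree is $+1$ where $y_1^1>0$ and $-1$ where $y_1^1<0$. Since $y_1^1(p)=0$, the ball meets both sides. This is a contradiction.

*Step 5: conclusion.* We have shown that $S(U\cap\Sigma)\subseteq\tilde\Sigma$. Applying this to $S^{-1}$ gives $S(U\cap\Sigma)=\tilde U\cap\tilde\Sigma$.

Suppose that this set is nonempty. By Step 1, either both $J$ and $\tilde J$ are nonzero and $\varepsilon=\tilde\varepsilon$, or both vanish. In the second case, invariance of domain gives $\dim\Sigma=\dim\tilde\Sigma$, so $r=\tilde r$ by (2.2). Remark 2.3 then recovers the same list of column indices from $\kappa$ for both DAEs. ∎

### 6.5. Proof of Corollaries 5.2 and 5.3

**Corollary 5.2.** For $x^0\in\Sigma$, apply Theorem 5.1. For $x^0\notin\Sigma$, define $\tilde\Delta$ in the form (2.1) as follows.

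* If $J=0$, take $\tilde\varepsilon=\kappa(\Delta)$, and let $\tilde J$ be the identity matrix of size $\rho+1$.
* If $J\ne0$, take $\tilde\varepsilon=(\varepsilon_1+1,\varepsilon_2,\dots,\varepsilon_m)$, and let $\tilde J$ be the zero matrix of size $\rho-1$.

In both cases $\tilde\Delta$ satisfies (A), $\tilde N=N$, $\kappa(\tilde\Delta)=\kappa(\Delta)$ and $\tilde\varepsilon\ne\varepsilon$. Theorem 4.1(iii) finishes the proof. ∎

**Corollary 5.3.** The column indices differ, while the reduced indices agree by Theorem 4.1. By Remark 2.3, one DAE, say $\Delta$, has $r\ge2$, and the other has $\tilde r=1$. Then $\varepsilon=(k,k,\mu)$ with the entries of $\mu$ at most $k$, the reduced list is $(k-1,k,\mu)$, and $\tilde\varepsilon=(k+1,k-1,\mu)$. This is (i). Theorem 5.1 and (2.2) give (ii).

By (ii), $\tilde y_1^0$ is strictly monotone along every trajectory in $\tilde U$. So $\tilde U$ contains no trajectory with equal endpoints, and then neither does $U$. For (iii), it remains to show that a closed set $X$ with $\mathcal H^{N-1}(X)=0$ misses some periodic solution of a controllable DAE.

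Let $\mathcal P$ be the space of solutions whose components $y_i^0$ are trigonometric polynomials of degree at most $\max_i\varepsilon_i$. It is finite-dimensional and invariant under time shifts, and evaluation at $0$ maps it onto $\mathscr M^*$. The solutions in $\mathcal P$ that meet $X$ are the time shifts of those that start in $X$. They form the image of
$$[0,2\pi]\times X\times\mathbb R^{\dim\mathcal P-N}$$
under a smooth map. This product is $\mathcal H^{\dim\mathcal P}$-null, so its image is Lebesgue null in $\mathcal P$. Almost every element of $\mathcal P$ therefore misses $X$. ∎

## 7. Conclusion

For DAEs satisfying (A), we have found how much of the column indices survives when the linear trajectory isomorphism of [3] is replaced by a local homeomorphism with a change of time. Outside $\Sigma$, the dimension and the reduced indices are complete invariants of the germ, and the column indices are never determined. At every point of $\Sigma$ they are determined. Among controllable DAEs, the only inequivalent pairs with isomorphic pieces of phase portrait are those of (3.2), and the hyperplane removed from the second DAE cannot be made smaller. We have not classified the germs at points of $\Sigma$; in particular, we make no claim about which part of the Jordan structure they retain.

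## Appendix

**Carnot groups.** A Carnot group is a simply connected Lie group whose Lie algebra is graded as $V_1\oplus\dots\oplus V_\nu$ and generated by $V_1$. The dilation $\delta_t$ acts on $V_j$ by $t^j$. A norm on $V_1$ defines a left-invariant Carnot metric $d$, and any two such metrics are bi-Lipschitz equivalent.

A homeomorphism $\phi$ is *quasisymmetric* if there is a homeomorphism $\eta$ of $[0,\infty)$ such that
$$\frac{d(\phi g,\phi h)}{d(\phi g,\phi h')}\le\eta\Big(\frac{d(g,h)}{d(g,h')}\Big)$$
for all distinct $g,h,h'$. The inverse of a quasisymmetric map is quasisymmetric.

**Theorem A** (Pansu [12]; see also [18, Sections 2.4–2.5] and [5, Theorem 2.12]). *Let $\phi$ be a quasisymmetric homeomorphism between open subsets of Carnot groups $G$ and $\tilde G$ of dimension at least two.*

*(a) For almost every $g$, there is a graded group isomorphism $L:G\to\tilde G$, the Pansu differential, such that*
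$$\delta_{1/t}\big(\phi(g)^{-1}\phi(g\,\delta_th)\big)\longrightarrow L(h)\qquad\text{as }t\to0^+,$$
*locally uniformly in $h$.*

*(b) For each $\zeta\in V_1$, the map $\phi$ is locally absolutely continuous on almost every line $t\mapsto g\exp(t\zeta)$.*

For abelian groups, (a) is ordinary differentiability with an invertible derivative.

**Local degree.** A continuous injection from a connected open subset of $\mathbb R^n$ into $\mathbb R^n$ is open and has constant local degree $\pm1$. The local degree is multiplicative under compositions and products. It is unchanged by a homotopy under which the point remains the only preimage of its image. If continuous injections converge locally uniformly to a homeomorphism, their degrees eventually equal that of the limit.
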